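# ERROR-TOLERANT ALGORITHMS FOR GENERALIZED SET-VALUED STRONGLY NONLINEAR QUASIVARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

We consider the quasivariational inclusion of Shim, Kang, Huang and Cho in a Hilbert space, under their Lipschitz and strong monotonicity hypotheses and a weaker condition $\Theta<1$ on the constants. Their algorithm can diverge under any nonsummable sequence of errors. We add a backtracking rule and obtain strong convergence to a solution whenever the errors tend to zero, however slowly. The new algorithm also converges linearly when a proportion less than one half of its steps is arbitrarily wrong, provided the other errors lie below a prescribed geometric sequence. A slower variant converges if the errors tend to zero along a set of steps of lower density greater than one half. For deterministic methods, the condition on the constants and the proportion one half are best possible.

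**Key Words :** Quasivariational Inclusion; Set-Valued Mapping; Perturbed Iterative Algorithm; Nonsummable Errors; Backtracking

## 1. INTRODUCTION

In 1994, Hassouni and Moudafi [5] gave a perturbed resolvent algorithm for single-valued variational inclusions, and Adly [1] treated general maximal monotone mappings in 1996. Algorithms of this type rest on the fact that the iteration of a single-valued contraction tolerates all errors tending to zero (Ostrowski [10]). The proof compares the iterates with the unique solution.

In 2000, Shim, Kang, Huang and Cho [14, Theorem 4.1] combined the resolvent with Nadler's selections [7] and proved existence and convergence for a set-valued inclusion without compactness. Better conditions on the constants have since been found for single-valued problems with a moving set [2, 9, 16].

The algorithm of [14] assumes exact evaluations. A set-valued problem may have a continuum of solutions, and small errors can push the iterates along it forever. Accordingly, the convergence theorems known to us for inexact orbits of general set-valued contractions, such as those of Reich and Zaslavski [12], assume summable errors. Gross errors raise a further difficulty. A step has many correct outcomes, so repeating it need not produce a majority for any one of them.

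In this paper we show that neither summability nor smallness of all the errors is needed. Our algorithm makes the step of [14] and, if that step is too long, withdraws the iterate from which it was made. Under the hypotheses of Section 2 we prove convergence for vanishing errors, and for a minority of arbitrary errors when the others are geometrically small (Theorem 4.1). A second algorithm handles slowly vanishing and arbitrary errors together (Theorem 4.2). Theorem 4.3 gives lower bounds for deterministic methods.

Backtracking on a stack, and the count of correct against incorrect moves, are borrowed from noisy search and interactive coding [4, 13]. Stoyanov and Webster [15] screen the steps of single-valued iterations by their length in order to resist random faults. The proof of Theorem 4.3(ii) uses the resisting oracle of Nemirovsky and Yudin [8]; see [11] for sharp bounds without faults.

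## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. Let $S,T,G:H\to2^H$, $p,m:H\to H$ and $N:H\times H\to H$ be given, and let $M:H\to2^H$ be maximal monotone. The problem of [14] asks for $u\in H$, $x\in Su$, $y\in Tu$, $z\in Gu$ with

$$0\in N(x,y)+M(p(u)-m(z)).\tag{2.1}$$

We use the hypotheses of [14, Theorem 4.1], except that the values need not be bounded.

**(H1)** $S,T,G$ have nonempty closed values and are Lipschitz for the Hausdorff distance, with constants $\eta,\gamma,s>0$.

**(H2)** $N$ is Lipschitz with constant $\beta$ in its first argument and $\xi$ in its second, and
$$\langle N(x,y)-N(x',y),u-u'\rangle\ge\alpha\|u-u'\|^2\qquad(x\in Su,\ x'\in Su',\ y\in H).$$

**(H3)** $p$ is $\delta$-strongly monotone and $\sigma$-Lipschitz, and $m$ is $\lambda$-Lipschitz.

Here $0<\alpha\le\beta\eta$, $0<\delta\le\sigma$ and $\xi,\lambda\ge0$. For $\rho,\tau>0$ put

$$\theta_1=\sqrt{1-2\rho\alpha+\rho^2\beta^2\eta^2}+\rho\xi\gamma,\qquad\theta_2=\sqrt{1-2\tau\delta+\tau^2\sigma^2}+\tau\lambda s.$$

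Except in Theorem 4.3(i), we assume that $\rho,\tau$ are fixed so that

$$\Theta:=\sqrt{\theta_1^2+\theta_2^2}<1.\tag{2.2}$$

Condition (4.1) of [14] gives $\theta_1+2\theta_2<1$ with $\tau=1$, and hence implies (2.2).

We note three special cases.

(I) If $M$ is the subdifferential of a proper convex lower semicontinuous function, then (2.1) is the problem treated in [14, Theorem 4.2].

(II) If $M$ is the normal cone of a closed convex set, $p=I$ and $\xi=0$, then (2.1) is a quasivariational inequality with a moving set. For $\tau=1$ and $\rho=\alpha/(\beta\eta)^2$, condition (2.2) becomes $\lambda s<\alpha/(\beta\eta)$, the condition of Nesterov and Scrimali [9].

(III) If $N(x,y)=x-y$, $S=p=I$, $Gu=\{0\}$, $m=0$ and $M=0$, then (2.1) reads $u\in Tu$. In this case we take $\lambda=0$ and $\alpha=\beta=\eta=\xi=\delta=\sigma=s=\rho=\tau=1$, so that $\Theta=\gamma$.

For $w=(x,y,z)\in H^3$ write

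$$|w|=\max\{\|x\|/\eta,\ \|y\|/\gamma,\ \|z\|/s\},\qquad W(u)=Su\times Tu\times Gu.$$

By (H1), distances in this norm satisfy

$$d(w,W(u))\le d(w,W(v))+\|u-v\|.\tag{2.3}$$

We give $H\times H^3$ the norm $\|(u,w)\|=\max\{\|u\|,|w|\}$, and denote by $\Sigma$ the set of solutions $(u,w)$ of (2.1).

## 3. ITERATIVE ALGORITHMS

For $\mu>0$ the resolvent $J_\mu^M=(I+\mu M)^{-1}$ is single-valued and defined on all of $H$, and $2J_\mu^M-I$ is nonexpansive [3, Chapter 23]. Define

$$F(u,w)=u-\tau(p(u)-m(z))+\tau J^M_{\rho/\tau}\Big(p(u)-m(z)-\frac\rho\tau N(x,y)\Big).$$

This mapping is Lipschitz. For $\tau=1$ it is the mapping iterated in [14].

*Lemma 3.1* — *We have $(u,w)\in\Sigma$ if and only if $w\in W(u)$ and $u=F(u,w)$. The set $\Sigma$ is closed.*

PROOF : The first assertion follows from the definition of the resolvent, as in [14, Lemma 3.1]. The second follows from (2.3), the closedness of $W(u)$ and the continuity of $F$. ∎

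*Lemma 3.2* — *If $w\in W(u)$ and $w'\in W(u')$, then*
$$\|F(u,w)-F(u',w')\|\le\Theta\max\{\|u-u'\|,|w-w'|\}.$$

PROOF : We begin with an observation of Liu and Li [6]. Let $x_1,x_2\in Su$ and $h\in H$. Choose $x(t)\in S(u+th)$ with $x(t)\to x_1$ as $t\downarrow0$. By (H2), $\langle N(x(t),y)-N(x_2,y),h\rangle\ge0$. Letting $t\downarrow0$ and varying $h$, we get $N(x_1,y)=N(x_2,y)$.

Thus $u\mapsto N(Su,y)$ is single-valued, $\alpha$-strongly monotone and $\beta\eta$-Lipschitz.

Put $E_1=u-\rho N(x,y)$ and $E_2=u-\tau(p(u)-m(z))$. Let $d_i$ be the difference of the values of $E_i$ at $(u,w)$ and $(u',w')$, and let $\ell=\|(u,w)-(u',w')\|$. Expanding squares gives

$$\|d_1\|\le\sqrt{1-2\rho\alpha+\rho^2\beta^2\eta^2}\,\|u-u'\|+\rho\xi\|y-y'\|\le\theta_1\ell,$$

and in the same way $\|d_2\|\le\theta_2\ell$. The mapping $V(v)=2\tau J^M_{\rho/\tau}(v/\tau)-v$ is nonexpansive, and $2F=E_1+E_2+V(E_1-E_2)$. By the parallelogram law,

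$$\|F(u,w)-F(u',w')\|\le\tfrac12(\|d_1+d_2\|+\|d_1-d_2\|)\le\sqrt{\|d_1\|^2+\|d_2\|^2}\le\Theta\ell.\qquad∎$$

*Definition 3.1* — A *record* is a triple $R=(v,w,u)\in H\times H^3\times H$. Its *point* is $\pi(R)=(u,w)$, its *length* is $\ell(R)=\|u-v\|$, and its *defect* is

$$\Delta(R)=\inf_{\bar w\in W(v)}\max\{|w-\bar w|,\ \|u-F(v,\bar w)\|\}.$$

A *step* from $R$ returns a record $R'=(u,w',u')$. The *error* of the step is

$$e=\max\{\Delta(R'),\ |w'-w|-d(w,W(v))-\|u-v\|\}.$$

Thus a step tries to make a Nadler selection $w'\in W(u)$ near $w$ and to evaluate $u'=F(u,w')$. Suppose, for instance, that

$$d(w',W(u))\le\varepsilon,\qquad|w'-w|\le d(w,W(u))+\varepsilon,\qquad\|u'-F(u,w')\|\le\varepsilon.$$

Then $e\le(1+L)\varepsilon$, where $L$ is a Lipschitz constant of $F$. So the error accounts for inexact values of all the mappings and of the resolvent.

We write $e_n$ for the error of the $n$-th step performed. The outputs $w',u'$ may be chosen by an adversary, and the algorithms are not told $e_n$.

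*Lemma 3.3* — *Let $R=(v,w,u)$ be any record.*

(i) *If a step from $R$ with error $e$ returns $R'=(u,w',u')$, then*
$$|w'-w|\le\ell(R)+\Delta(R)+e,\qquad\ell(R')\le\Theta\ell(R)+3(\Delta(R)+e).$$

(ii) *$\Sigma$ is nonempty, and $d(\pi(R),\Sigma)\le(\ell(R)+2\Delta(R))/(1-\Theta)$.*

(iii) *If a step from $(v,w,v)$ with error $e$ returns $R''$, then the number $t=\|\pi(R'')-\pi(R)\|$, called a reading of $R$, satisfies*
$$\Delta(R)-e\le t\le3(\Delta(R)+e).$$

PROOF : Fix $a>\Delta(R)$ and $a'>e$. Choose $\bar w\in W(v)$ with $|w-\bar w|\le a$ and $\|u-F(v,\bar w)\|\le a$. In each part we finally let $a\downarrow\Delta(R)$ and $a'\downarrow e$.

(i) The first inequality holds because $d(w,W(v))\le\Delta(R)$. Choose $\bar w'\in W(u)$ with $|w'-\bar w'|\le a'$ and $\|u'-F(u,\bar w')\|\le a'$. Then $|\bar w'-\bar w|\le\ell(R)+2(a+a')$, and Lemma 3.2 gives
$$\|u'-u\|\le a+a'+\Theta\big(\ell(R)+2(a+a')\big).$$

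(ii) This is Nadler's argument [7]. Take $c>1$ with $c\Theta<1$, and put $v_0=v$, $w_0=\bar w$. Using (2.3), define $v_{j+1}=F(v_j,w_j)$ and choose $w_{j+1}\in W(v_{j+1})$ with $|w_{j+1}-w_j|\le c\|v_{j+1}-v_j\|$. By Lemma 3.2,
$$\|v_{j+1}-v_j\|\le(c\Theta)^j(\ell(R)+a).$$
Hence $(v_j,w_j)$ converges. Its limit lies in $\Sigma$ by (2.3) and Lemma 3.1, and is within $c(\ell(R)+a)/(1-c\Theta)$ of $(v_1,w_0)$. Since $\|(v_1,w_0)-\pi(R)\|\le a$, the assertion follows as $c\downarrow1$.

(iii) Write $R''=(v,w'',u'')$. The triangle inequality gives $\Delta(R)\le t+\Delta(R'')\le t+e$. By the definition of the error, $|w''-w|\le a+a'$. Choose $\bar w''\in W(v)$ for $R''$ as in (i). Then $|\bar w''-\bar w|\le2(a+a')$, and Lemma 3.2 gives $\|u''-u\|\le3(a+a')$. ∎

Fix $r>0$ and $q\in(0,1)$ with $q\ge\Theta$, and put

$$r_k=rq^k\quad(k\in\mathbb Z),\qquad\kappa=(q-\Theta)/6.$$

Both algorithms keep a list of records, with one record at each integer place up to a top place $k$. Initially $k=0$ and every place holds $R_0=(u_0,w_0,u_0)$, where $u_0\in H$ and $w_0\in H^3$ are arbitrary. Only appended records need to be stored. To *append* a record is to put it at place $k+1$, which becomes the top. To *delete* is to remove the top record, so that $k-1$ becomes the top.

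If $R=(v,w,u)$ is the top record, an output $R'=(u,w',u')$ of a step from $R$ is called *admissible* if

$$\ell(R')\le r_{k+1}\quad\text{and}\quad|w'-w|\le2r_k.\tag{3.1}$$

*Algorithm 3.1* — Make one step from the top record. If the output is admissible, append it. Otherwise discard the output and delete the top record. Repeat.

The second algorithm needs $q>\Theta$ and the following subroutine. A *trial* of a record with tolerance $h>0$, begun after $n$ steps in total, takes repeated readings $t$ of that record. Each reading counts as a step. The trial keeps the two scores

$$P=\#\{t\le9h\}-\#\{t>9h\},\qquad Q=\#\{t>h\}-\#\{t\le h\},$$

and stops as soon as one of them exceeds $n$. The record *passes* if then $P>n$.

*Algorithm 3.2* — Let $k$ be the top place and $n$ the number of steps made so far. Make $n+1$ steps from the top record. Put the admissible outputs on trial one after another, with tolerance $h_k=\kappa r_{k+1}/18$. As soon as one passes, append it and end the round. If none passes, delete the top record. Repeat.

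In both algorithms a record at place $j$ has length at most $r_j$. By (3.1), the points of the records at places $j$ and $j+1$ differ by at most $2r_j$. Consequently

$$\|\pi(R')-\pi(R)\|\le\frac{2r_j}{1-q}\quad\text{if $R$ is at place $j$ and $R'$ is at a place $\ge j$.}\tag{3.2}$$

Call a record $R$ at place $j$ *sound* if

$$\Theta\ell(R)+3\Delta(R)\le\tfrac12(q+\Theta)r_j.$$

Let $k_*$ be the largest integer $\le0$ with $6\Delta(R_0)\le r_{k_*+1}$.

*Lemma 3.4* — *A record at place $j$ is sound if its defect is at most $\kappa r_j$. The record $R_0$ is sound at every place $j\le k_*$. If $R$ is sound at place $j$, then*

$$d(\pi(R),\Sigma)\le2r_j/(1-q),$$

*and, when $R$ is on top, every step from $R$ with error at most $\kappa r_j$ has an admissible output.*

PROOF : The first two assertions follow from $\Theta+3\kappa=(q+\Theta)/2$ and $\ell(R_0)=0$. A sound record has $\Delta(R)\le r_j/3$, so Lemma 3.3(ii) gives the distance bound. Lemma 3.3(i) gives $|w'-w|\le2r_j$ and $\ell(R')\le(\Theta+6\kappa)r_j=r_{j+1}$. ∎

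## 4. EXISTENCE AND CONVERGENCE THEOREMS

Let $k_n$ be the top place, and $\pi_n=(u_n,x_n,y_n,z_n)$ the point of the top record, after $n$ steps.

**Theorem 4.1** — *Assume (H1)–(H3) and (2.2). Then (2.1) has a solution, and Algorithm 3.1 has the following properties.*

(i) *Let $q>\Theta$. If $e_n\to0$, then $\pi_n$ converges strongly to a solution. More generally, if $\varepsilon>0$ and $e_n\le\varepsilon$ for all large $n$, then there is $\pi^*\in\Sigma$ with*

$$\limsup_{n\to\infty}\|\pi_n-\pi^*\|\le\frac{36\,\varepsilon}{q(q-\Theta)(1-q)}.\tag{4.1}$$

(ii) *Let the errors be arbitrary. Put $b_n=\#\{j\le n:e_j>\kappa r_j\}$ and $C=4rq^{2k_*}/(1-q)$. Then*

$$d(\pi_n,\Sigma)\le Cq^{\,n-2b_n}\qquad(n\ge0).\tag{4.2}$$

*If $n-2b_n\to\infty$, then $\pi_n$ converges strongly to some $\pi^*\in\Sigma$, and*

$$\|\pi_n-\pi^*\|\le Cq^{\mu_n},\qquad\mu_n=\min_{j\ge n}(j-2b_j).\tag{4.3}$$

*In particular, if $\nu=\limsup b_n/n<1/2$, then $\limsup\|\pi_n-\pi^*\|^{1/n}\le q^{1-2\nu}$.*

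PROOF : Existence is Lemma 3.3(ii).

(i) We first prove a claim that applies to both algorithms. A *move* is an appending or a deletion.

*Claim.* Let $K\in\mathbb Z$. Suppose that there are infinitely many moves and that, after the first $i_0$ moves,

(a) every record appended at a place $j$ has defect at most $\kappa\max\{r_j,r_K\}$;

(b) no sound record at a place $j\le K$ is deleted.

Then there is $\pi^*\in\Sigma$ with $\|\pi_n-\pi^*\|\le6r_K/(1-q)$ for all large $n$.

We show by induction on $j\le K$ that the top place is eventually always at least $j$. If $j\le\min\{k_*,K,-i_0\}$, then place $j$ still holds $R_0$ after $i_0$ moves. This record is sound, so it is never deleted.

Now let $j\le K$, and suppose that from some move after the $i_0$-th onward the top place is always at least $j-1$. If it then ever equals $j-1$, the next move must append a record at place $j$. That record is sound by (a) and Lemma 3.4, and is never deleted by (b). This completes the induction.

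The record at place $K$ is therefore eventually fixed. By (3.2), any two sufficiently late points $\pi_n$ differ by at most $4r_K/(1-q)$.

Since the top place is bounded below, records are appended at arbitrarily late times. A late one lies above place $K$, so it has length at most $r_K$ and defect at most $\kappa r_K$. By Lemma 3.3(ii), its point is within $2r_K/(1-q)$ of some $\pi^*\in\Sigma$. The claim follows.

If the hypotheses of the claim hold for every $K$, then $\{\pi_n\}$ is a Cauchy sequence and $d(\pi_n,\Sigma)\to0$. Since $\Sigma$ is closed, $\pi_n$ then converges to a solution.

Suppose now that $e_n\le\varepsilon$ for large $n$, and let $K$ be the largest integer with $\kappa r_K\ge\varepsilon$. Then (a) holds by the definition of the error, and (b) holds by Lemma 3.4. Since $r_K<\varepsilon/(\kappa q)$, the claim gives (4.1). If $e_n\to0$, the claim applies to every $K$.

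(ii) Call step $j$ *good* if $e_j\le\kappa r_j$. Call a record of the list *good* if it was appended by a good step, or if it is one of the initial copies of $R_0$ at a place $\le k_*$. All other steps and records are *bad*.

A record appended by step $j$ lies at a place $\le j$. Hence good records are sound, by Lemma 3.4. Let $c_n$ be the number of bad records in the list after $n$ steps, and put

$$\Phi_n=k_n-2c_n,\qquad\text{so that}\quad\Phi_0=2k_*.$$

Suppose that step $n$ is good. If it appends a record, $\Phi$ increases by one. If it causes a deletion, then the deleted record is not sound, by Lemma 3.4 and the inequality $e_n\le\kappa r_n\le\kappa r_{k_{n-1}}$. That record is therefore bad, and again $\Phi$ increases by one.

A bad step either appends a bad record or deletes one record, so it lowers $\Phi$ by at most one. Consequently

$$k_n\ge k_n-c_n\ge\Phi_n\ge2k_*+n-2b_n.\tag{4.4}$$

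The highest good record lies at a place $j\ge k_n-c_n$. Lemma 3.4 and (3.2) give $d(\pi_n,\Sigma)\le4r_j/(1-q)$, and (4.2) follows from (4.4).

Let $n-2b_n\to\infty$. By (4.4), the record at place $2k_*+\mu_n$ does not change after step $n$. Hence (3.2) gives $\|\pi_j-\pi_n\|\le Cq^{\mu_n}$ for $j\ge n$. Thus $\pi_n$ converges and (4.3) holds. The limit lies in $\Sigma$ by (4.2). Finally, if $\nu<\nu'<1/2$, then $\mu_n\ge(1-2\nu')n$ for large $n$, which gives the last assertion. ∎

*Remark 4.1* : Theorem 4.1 contains [14, Theorems 4.1 and 4.2]. Take $\tau=1$ and $q>\Theta$. Along a run of the algorithm of [14], Lemma 3.2 gives

$$\|u_{n+2}-u_{n+1}\|\le\Theta\Big(1+\frac1{n+1}\Big)\|u_{n+1}-u_n\|.$$

So the increments are $O(q^n)$ and the errors tend to zero. If $r$ is large enough, every step of that run is admissible, and Algorithm 3.1 produces the same iterates.

We now allow slowly vanishing errors and arbitrary errors at the same time.

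**Theorem 4.2** — *Assume (H1)–(H3) and (2.2), and let $q>\Theta$. Suppose that for every $\varepsilon>0$*

$$D_n(\varepsilon):=\#\{j\le n:e_j\le\varepsilon\}-\#\{j\le n:e_j>\varepsilon\}\to\infty.\tag{4.5}$$

*Then the sequence $\{\pi_n\}$ of Algorithm 3.2 converges strongly to a solution of (2.1). In particular, this holds if $e_n\to0$ along a set of indices of lower density greater than $1/2$.*

PROOF : First, every trial stops. Consider a record of defect $\Delta$ and the readings taken with error at most $h$. By Lemma 3.3(iii), these are all $\le9h$ if $\Delta\le2h$, and all $>h$ if $\Delta>2h$. In an endless trial, (4.5) would therefore force $P\to\infty$ or $Q\to\infty$. It follows that there are infinitely many moves.

Fix $K\in\mathbb Z$ and put $\varepsilon=h_K/6$. Call a step *accurate* if its error is at most $\varepsilon$. Choose $n_0$ with $D_n(\varepsilon)>0$ for $n\ge n_0$. We verify (a) and (b) of the claim above for the rounds begun after step $n_0$.

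Suppose that a trial in such a round begins after $n$ steps, and that one of its scores exceeds $n$ at step $n'$. Then some reading counted positively in that score came from an accurate step. Indeed, otherwise $D_{n'}(\varepsilon)-D_n(\varepsilon)<-n$, whence $D_{n'}(\varepsilon)<0$.

(a) A record appended at place $k+1$ has passed its trial, so it has an accurate reading $t\le9h_k$. By Lemma 3.3(iii), its defect is at most

$$9h_k+\varepsilon\le\tfrac12\kappa r_{k+1}+\tfrac12\kappa r_K\le\kappa\max\{r_{k+1},r_K\}.$$

(b) Let a round begin after $n$ steps with a sound top record at a place $k\le K$. One of its first $n+1$ steps is accurate, since otherwise $D_{2n+1}(\varepsilon)<0$. The output of that step has defect at most $\varepsilon$. It is admissible by Lemma 3.4, because $\varepsilon\le\kappa r_k$.

By Lemma 3.3(iii), every accurate reading of this output is at most $6\varepsilon=h_K\le h_k$. Hence its score $Q$ cannot reach the stopping level, and it passes if it is tried. So the round appends this output or an earlier one, and deletes nothing.

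The claim thus applies to every $K$, and convergence follows. ∎

*Remark 4.2* : Suppose that the errors are bounded by independent random variables tending to zero in probability. Then (4.5) holds almost surely, by the strong law of large numbers applied to indicators. No moments are required.

*Example 4.1* — Without deletions, no nonsummable error sequence is tolerated. In case (III) take $H=\mathbb R$, $Tu=[0,1]$ and $\gamma=1/2$, so that $\theta_1+2\theta_2=1/2$.

Let $\varepsilon_n\ge0$ and $\sum\varepsilon_n=\infty$. There is a sequence $\{y_n\}$ in $[0,1]$ with $|y_n-y_{n-1}|\le\varepsilon_n/2$ that takes each of the values $0$ and $1$ infinitely often. The records $(y_{n-1},(y_{n-1},y_n,0),y_n)$ have defect zero and arise from one another by steps of error at most $\varepsilon_n$. Their points do not converge.

In the last theorem, a *method* is any deterministic rule that chooses its queries and its approximate solutions from the information received so far. In (ii) and (iii), a query is a step from a record of the method's choice.

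**Theorem 4.3** — (i) *Suppose that the constants in (H1)–(H3) give $\Theta\ge1$ for all $\rho,\tau>0$. Then there are solvable single-valued problems $\mathcal P_t$ $(t\in\mathbb R)$ in $\mathbb R^2$, satisfying (H1)–(H3) with these constants, with the following properties. The problem $\mathcal P_t$ arises from $\mathcal P_0$ by adding $t$ times a fixed unit vector to $N$ or to $p$. No method that is shown all the data of $\mathcal P_{t_n}$ at time $n$ converges to a solution of $\mathcal P_t$ for every convergent sequence $t_n\to t$.*

(ii) *Let $0<\theta<1$, and let $n,b$ be integers with $n\ge2b\ge0$. Consider case (III) in $H=\ell^2$, with $T$ a single-valued $\theta$-contraction whose fixed point $u^*$ has norm at most one. For every method there are such a $T$ and a run of $n$ steps, at most $b$ of which have nonzero error, whose result $\hat u$ satisfies $\|\hat u-u^*\|\ge\theta^{\,n-2b}$.*

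(iii) *No method converges to a solution for all problems of type (III) in $\mathbb R$ with $\gamma=1/2$ and all runs in which, for each $n$, at most $(n+1)/2$ of the first $n$ steps have nonzero error.*

PROOF : (i) Identify $\mathbb R^2$ with $\mathbb C$. Let $A,B,A',B'$ be complex numbers with

$$\operatorname{Re}A\ge\alpha,\quad|A|\le\beta\eta,\quad|B|\le\xi\gamma,\qquad\operatorname{Re}A'\ge\delta,\quad|A'|\le\sigma,\quad|B'|\le\lambda s.$$

Put $Su=\eta u$, $Tu=\gamma u$, $Gu=su$, $N(x,y)=Ax/\eta+By/\gamma$, $p(u)=A'u$ and $m(z)=-B'z/s$. Then (H1)–(H3) hold, and (2.1) reads $0\in au+M(gu)$ with $a=A+B$ and $g=A'+B'$.

*Case 1: $\lambda s\ge\delta$.* Arrange that $a=\alpha$ and $g=0$. Let $M$ be the subdifferential of the norm, and replace $p$ by $p+t$. The problem becomes $0\in\alpha u+M(t)$. It is solvable for every $t$, and for $t\ne0$ its only solution is $-(\operatorname{sgn}t)/\alpha$.

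*Case 2: $\lambda s<\delta$.* We first arrange that $g\ne0$ and $\operatorname{Re}(a/g)\le0$. If $\xi\gamma\ge\alpha$, take $a=0$ and $g=\delta$.

Otherwise take $A=\alpha+i\sqrt{\beta^2\eta^2-\alpha^2}=|A|e^{i\psi}$. Let $a$ be the point of largest argument $\phi_1\in[\psi,\pi/2)$ in the disc with centre $A$ and radius $\xi\gamma$. Then $\xi\gamma=|A|\sin(\phi_1-\psi)$. For $\rho=\cos\phi_1/(|A|\cos(\phi_1-\psi))$ we have

$$e^{-i\phi_1}(1-\rho A)=-i(\sin\phi_1-\rho\xi\gamma),\qquad\rho\xi\gamma\le\sin\phi_1.$$

Therefore $\theta_1=|1-\rho A|+\rho\xi\gamma=\sin\phi_1$.

The conjugate construction gives $g\ne0$ of argument $-\phi_2\in(-\pi/2,0]$ and $\tau>0$ with $\theta_2=\sin\phi_2$. Since $\Theta\ge1$, we get $\pi/2\le\phi_1+\phi_2<\pi$, and so $\operatorname{Re}(a/g)\le0$.

Let $M_0$ be the normal cone mapping of the closed unit disc, and put $M(v)=-(a/g)v+M_0(v)$. This is maximal monotone, being the sum of a continuous linear monotone mapping and a maximal monotone one. Replace $N$ by $N-t$. The problem becomes $t\in M_0(gu)$. It is solvable for every $t$, and for $t\ne0$ its only solution is $(\operatorname{sgn}t)/g$.

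In both cases there is $u^+\ne0$ such that the solution is $u^+$ for $t>0$ and $-u^+$ for $t<0$. Suppose that a method converges as required. For $j=1,2,\dots$ in turn, hold $t_n=(-1)^j/j$ for at least one time unit and until the output is within $\|u^+\|/2$ of $(-1)^ju^+$. Each stage ends, since otherwise the method would fail for an eventually constant sequence. Then $t_n\to0$ while the outputs diverge, a contradiction.

(ii) Put $l=n-2b$ and $c=\sqrt{1-\theta^2}$. Let $u^j$ be the last entry of the record submitted at step $j$. By (2.3), the answer $(u^j,(u^j,y^j,0),y^j)$ has error zero when $y^j=Tu^j$.

For $j\le l$ choose a unit vector $f_j$ orthogonal to $f_1,\dots,f_{j-1},u^1,\dots,u^j$, and answer with

$$y^j=cf_1+\theta\sum_{i<j}\langle u^j,f_i\rangle f_{i+1}.$$

Extend $f_1,\dots,f_l$ to an infinite orthonormal sequence whose further terms are orthogonal to $u^1,\dots,u^l$. Put $f_i^\pm=f_i$ for $i\le l$ and $f_i^\pm=\pm f_i$ for $i>l$, and define

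$$T_\pm u=cf_1^\pm+\theta\sum_{i\ge1}\langle u,f_i^\pm\rangle f_{i+1}^\pm.$$

These are $\theta$-contractions, and $T_\pm u^j=y^j$ for $j\le l$. Their fixed points $c\sum_i\theta^{i-1}f_i^\pm$ have norm one and lie at distance $2\theta^l$ from each other.

Answer the next $b$ steps according to $T_+$ and the last $b$ according to $T_-$. For either mapping at most $b$ steps have nonzero error, and $\hat u$ is at distance at least $\theta^l$ from one of the two fixed points.

(iii) Answer the odd steps exactly for $T\equiv1$ and the even steps exactly for $T\equiv-1$. This run is allowed for both problems, and their solutions differ. ∎

*Remark 4.3* : On the class of Theorem 4.3(ii), run Algorithm 3.1 with $u_0=0$, $w_0=0$, $q=\theta$ and $r=12/\theta^2$. Then $\kappa=0$ and $\Delta(R_0)\le2/\theta$, so $k_*=0$. Hence (4.2) gives

$$\|u_n-u^*\|\le\frac{48}{\theta^2(1-\theta)}\,\theta^{\,n-2b}.$$

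Thus, without knowing $n$ or $b$, the algorithm is optimal on this class up to a factor depending only on $\theta$. We do not claim that the base $\Theta$ is optimal for each separate choice of the constants, or that the constant in (4.1) is optimal. We claim no rate for Algorithm 3.2, whose rounds become very long.
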